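# Steady-State Strategy Synthesis for Two Autonomous Agents Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

In multiagent steady-state synthesis, $k$ agents move independently in a Markov decision process (MDP), and each vertex must be occupied with at least a prescribed long-run frequency. Jonáš, Kučera, Kůr and Mačák proved that the existence of a suitable strategy profile is PSPACE-hard when $k$ is part of the input and the vertices are grouped into colors. For two agents with bounded memory, they proved NP-hardness.

We show that the problem is *undecidable*, already for two agents, a strongly connected MDP, and no colors. It is $\Pi^0_1$-complete for general profiles and $\Sigma^0_1$-complete for finite-memory profiles. On the positive side, the set of achievable frequency vectors can be computed to any given precision, for all MDPs and any number of agents.

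## 1 Introduction

A steady-state objective prescribes how often the vertices of an MDP should be visited in the long run. For one agent, linear programming decides in polynomial time whether the objective can be met [Brázdil et al., 2014].

Jonáš et al. [2025] introduced the version with $k$ autonomous agents. Each agent sees only its own history, and simultaneous visits to a vertex, or to a class of vertices called a *color*, count as one visit. Their Theorem 2 gives two lower bounds, both valid for graphs:

- PSPACE-hardness for general profiles, using colors and an unbounded number of agents;
- NP-hardness for two agents with a fixed amount of memory.

Their upper bound, PSPACE, applies when $k$ is fixed and a memory bound is given in unary. These results leave open whether the problem is decidable without a memory bound.

**Our contribution.** We settle this question.

***I. Exact synthesis is undecidable.*** The following results hold for every fixed $k\ge2$, even for strongly connected MDPs without colors.

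*I(a). The existence of a general profile meeting the objective is $\Pi^0_1$-complete.* Adding a second agent thus turns a polynomial-time problem into an undecidable one.

*I(b). The existence of a finite-memory profile meeting the objective is $\Sigma^0_1$-complete.* In particular, the required memory has no computable bound.

***II. Approximation is decidable.*** For every MDP, coloring, number of agents and $\delta>0$, one can compute a finite union of rational polytopes that $\delta$-approximates the set of achievable vectors.

Our reductions use stochastic vertices. They do not change the known bounds for graphs or for a fixed amount of memory.

**Related work.** The closest work is [Jonáš et al., 2025]. Its NP-hardness proof chooses the objective so that the agents can hardly afford to meet, and we use an exact form of this idea. The follow-up [Jonáš et al., 2026] studies shortest-path objectives and obtains NP-hardness for two autonomous agents. Infinite-horizon decentralized MDPs are undecidable when the agents' transitions may be coupled [Bernstein et al., 2002]. With independent transitions and stationary policies, the average-reward problem is NP-complete [Petrik and Zilberstein, 2007]. We view strategies as transformers of distributions, as in [Korthikanti et al., 2010].

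For blind MDPs, it is undecidable whether the long-run average value *strictly* exceeds a threshold [Madani et al., 2003]. This persists in an ergodic subclass where the value can be approximated [Chatterjee et al., 2024]. Section 3 explains why our non-strict constraints need a different argument. Testing word equations by probabilistic automata goes back to Nasu and Honda [1969]; see [Rote, 2024].

Our proof also borrows three older ideas. Convex interactions have Sturmian ground states [Hubbard, 1978; Bak and Bruinsma, 1982]; see [van Enter et al., 2020] for other such interactions. Power series over a cone of quadratic irrational slope satisfy a functional equation [Mahler, 1929]. Finally, a forced aperiodic hierarchy can host arbitrarily long computations, as in the domino problem [Berger, 1966].

## 2 The Model

We use the model of [Jonáš et al., 2025]. The set of distributions on a finite set $A$ is $\mathcal D(A)$, and $\delta_a$ is the Dirac distribution at $a$. Distances are measured in the $L_\infty$ norm. All input numbers are rational. Stationary processes are indexed by $\mathbb Z$ and need not be ergodic.

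**Markov decision processes.** An MDP $D=(V,E,p)$ is a finite directed graph without sinks whose vertices are either *non-deterministic* or *stochastic*. A stochastic vertex $v$ carries a distribution $p(v)$ whose support is the set of its successors.

An *end component* is a strongly connected subgraph without sinks that contains all outgoing edges of its stochastic vertices. A maximal one is a *MEC*. Under every strategy, almost every run eventually stays in one MEC. A MEC of period $d$ splits into $d$ *cyclic classes*, which every path visits in cyclic order.

**Strategies and profiles.** A general, or *HR*, strategy selects an initial vertex and assigns a distribution over successors to each finite path ending in a non-deterministic vertex. An *FR$_m$* strategy is a Markov chain on $V\times\{1,\dots,m\}$ with a fixed initial state, whose first component follows $E$ and obeys $p$ at stochastic vertices. A strategy is *finite-memory* if it is FR$_m$ for some $m$. A *profile* consists of $k$ strategies, executed synchronously and independently.

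**Steady-state objectives.** Let $\mathit{Col}:V\to\gamma$ be a coloring. It is *trivial* if each vertex has its own color. Let $\#^n(c)$ count the times among the first $n$ at which at least one agent occupies a vertex of color $c$. A profile *achieves* $\mu$ if $\#^n/n\to\mu$ almost surely. It *satisfies* an objective $\mathit{Obj}:\gamma\to[0,1]$ if it achieves some $\mu\ge\mathit{Obj}$. A vector is *achievable* if some HR profile achieves it.

## 3 Fundamental Limits of Multi-Agent Steady-State Synthesis

Recall that $\Sigma^0_1$ is the class of recursively enumerable problems and $\Pi^0_1$ is the class of their complements. Our main result is the following.

**Theorem 1.** *Fix $k\ge2$. The input consists of an MDP $D$, a coloring $\mathit{Col}$, and an objective $\mathit{Obj}$.*

*(a) The existence of an HR profile for $k$ agents satisfying $\mathit{Obj}$ is $\Pi^0_1$-complete.*

*(b) The existence of a finite-memory profile for $k$ agents satisfying $\mathit{Obj}$ is $\Sigma^0_1$-complete. Hardness holds even when a satisfying HR profile is known to exist.*

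*Both lower bounds hold for strongly connected MDPs with the trivial coloring.*

The proof is in Appendix A. We outline it here.

First, we make two agents simulate a probabilistic automaton. One agent, the *worker*, runs the automaton and occasionally visits a vertex labeled by its current input letter. The other, the *guard*, spreads itself randomly over the vertices of all other letters. The objective forces meetings to have frequency zero. Since the guard cannot see the worker's state, the worker's letter cannot depend on that state.

This simulation leads quickly to part (b). Part (a) needs more. The problem lies in $\Pi^0_1$, so no many-one reduction from the non-emptiness of probabilistic automata is possible. We must instead verify an *infinite* computation, although any finite part of a run is invisible to the objective.

We do so with three rational constraints on long-run averages:

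1. The first forces a sequence of bits to encode the rotation by $\alpha=(\sqrt5-1)/2$.
2. The second forces the simulation of exactly $n$ computation steps whenever the rotating point lies in $[\alpha^{n+1},\alpha^n)$. Every $n$ then occurs with positive frequency.
3. The third requires almost all of these simulations to be correct.

The first two constraints say that certain averages are optimal. The main difficulty is to express optimality by rational data. We combine three rescaled copies of each average so that the unknown parts of the optimal values cancel by $\alpha^2+\alpha=1$.

## 4 Steady-State Approximation Algorithm

In this section, $D$, $\mathit{Col}$ and $k$ are arbitrary.

**Finite-horizon polytopes.** A *placement* $\mathcal P$ assigns to each agent $i$ a MEC $D_i$ and a cyclic class $C_i$ of $D_i$. A profile *respects* $\mathcal P$ if each agent $i$ starts in $C_i$ and never leaves $D_i$. A *horizon* is a positive integer divisible by the periods of all MECs.

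For a horizon $T$, let $K_T(\mathcal P)$ be the convex hull of the vectors $\mathbb E[\#^T]/T$ of all deterministic profiles respecting $\mathcal P$. Only $T$ steps matter, so this is a computable rational polytope. Appendix B proves the following.

**Proposition 1.** *There is a number $\Lambda$, computable from $D$ and $k$, such that:*

*(a) If $\mu$ is achievable, then some $\mathcal P$ satisfies $\mu\in K_T(\mathcal P)$ for all horizons $T$.*

*(b) If $\mu_n\in K_{T_n}(\mathcal P)$, $T_n\to\infty$ and $\mu_n\to\mu$, then $\mu$ is achievable.*

*(c) Every point of $K_T(\mathcal P)$ is within $\Lambda/T$ of an achievable vector.*

**The algorithm.** Given a rational $\delta>0$, choose a horizon $T\ge\Lambda/\delta$ and output $\bigcup_{\mathcal P}K_T(\mathcal P)$. Parts (a) and (c) give the next theorem.

**Theorem 2.** *Given $D$, $\mathit{Col}$, $k$ and a rational $\delta>0$, one can compute a finite union of rational polytopes that contains all achievable vectors and has each of its points within $\delta$ of an achievable vector.*

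By parts (a), (b) and compactness, $\mathit{Obj}$ is satisfiable iff, for one of the finitely many placements, every $K_T(\mathcal P)$ contains a vector $\ge\mathit{Obj}$. This proves the $\Pi^0_1$ upper bound of Theorem 1(a).

## Conclusions

Two autonomous agents suffice to make exact steady-state synthesis undecidable, for both general and finite-memory profiles. Any positive tolerance restores decidability for general profiles. We have not tried to optimize the running time of the approximation. It would also be interesting to know whether the exact problem is decidable when only one color is constrained.

## References

- P. Bak, R. Bruinsma. One-dimensional Ising model and the complete devil's staircase. *Phys. Rev. Lett.* 49, 1982.
- R. Berger. The undecidability of the domino problem. *Mem. AMS* 66, 1966.
- D. Bernstein, R. Givan, N. Immerman, S. Zilberstein. The complexity of decentralized control of Markov decision processes. *Math. Oper. Res.* 27, 2002.
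- T. Brázdil, V. Brožek, K. Chatterjee, V. Forejt, A. Kučera. Markov decision processes with multiple long-run average objectives. *LMCS* 10, 2014.
- K. Chatterjee, D. Lurie, R. Saona, B. Ziliotto. Ergodic unobservable MDPs: decidability of approximation. arXiv:2405.12583, 2024.
- A. van Enter, H. Koivusalo, J. Miękisz. Sturmian ground states in classical lattice-gas models. *J. Stat. Phys.* 178, 2020.
- O. Finkel. The exact complexity of the infinite Post Correspondence Problem. *Inf. Process. Lett.* 115, 2015.
- J. Hubbard. Generalized Wigner lattices in one dimension and some applications to tetracyanoquinodimethane (TCNQ) salts. *Phys. Rev. B* 17, 1978.
- M. Jonáš, A. Kučera, V. Kůr, J. Mačák. Steady-state strategy synthesis for swarms of autonomous agents. *IJCAI*, 2025. arXiv:2505.12406.
- M. Jonáš, A. Kučera, V. Kůr, J. Mačák, V. Řehák. Multiagent stochastic shortest path problem. arXiv:2605.06056, 2026.
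- V. Korthikanti, M. Viswanathan, G. Agha, Y. Kwon. Reasoning about MDPs as transformers of probability distributions. *QEST*, 2010.
- O. Madani, S. Hanks, A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artif. Intell.* 147, 2003.
- K. Mahler. Arithmetische Eigenschaften der Lösungen einer Klasse von Funktionalgleichungen. *Math. Ann.* 101, 1929.
- M. Nasu, N. Honda. Mappings induced by PGSM-mappings and some recursively unsolvable problems of finite probabilistic automata. *Inf. Control* 15, 1969.
- K. Petersen. *Ergodic Theory*. Cambridge University Press, 1983.
- M. Petrik, S. Zilberstein. Average-reward decentralized Markov decision processes. *IJCAI*, 2007.
- G. Rote. Probabilistic finite automaton emptiness is undecidable. arXiv:2405.03035, 2024.
- K. Ruohonen. Reversible machines and Post's correspondence problem for biprefix morphisms. *Elektron. Informationsverarb. Kybernet.* 21, 1985.

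## A Proofs for Section 3

### A.1 Simulating a Probabilistic Automaton

An *automaton* consists of a finite state set $Q$, an alphabet $\Sigma$ with $|\Sigma|\ge3$, rational stochastic matrices $(P_a)_{a\in\Sigma}$, and rewards $r_1,\dots,r_s:Q\times\Sigma\to\mathbb Q$. It has a distinguished state $q_0$ and a distinguished letter $*$ whose matrix is the identity.

A *solution* is a stationary process $(x_t,a_t)$ in $\mathcal D(Q)\times\Sigma$ such that
$$x_{t+1}=x_tP_{a_t},\qquad R_j:=\mathbb E\sum_q x_0(q)\,r_j(q,a_0)\ge0\quad(1\le j\le s).$$
Put $\varepsilon=1/(10|Q||\Sigma|)$. A solution is *lazy* if $(x_0,a_0)=(\delta_{q_0},*)$ with probability at least $1-\varepsilon$. It is *periodic* if it is a uniformly random shift of one periodic sequence.

**Proposition 2.** *Given an automaton and $k\ge2$, one can compute a strongly connected MDP and an objective for the trivial coloring such that:*

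*(a) If there is a lazy solution, some HR profile for $k$ agents satisfies the objective. If that solution is also periodic, some finite-memory profile does.*

*(b) If an HR profile for $k$ agents satisfies the objective, there is a solution. If a finite-memory profile does, there is a periodic solution.*

*Proof.* We first treat $k=2$.

**The construction.** Rescale the rewards so that $|r_j|\le\varepsilon/s$. This does not change the solutions. Put $r_0=0$, $r_{s+1}=-\sum_{j=1}^sr_j$, $J=\{0,\dots,s+1\}$ and $\eta=1/|J|$.

Let $X=Q\times\Sigma$. Let $\upsilon$ be the uniform distribution on $X$, and $\upsilon_a$ the uniform distribution on $Q\times(\Sigma\setminus\{a\})$. The MDP has the following vertices.

- Each $q\in Q$ is non-deterministic, with edges to all $\langle q,a\rangle$.
- Each $\langle q,a\rangle$ is stochastic. It moves to $q'$ with probability $\frac35P_a(q,q')$, and to $t^j_{(q',a)}$ with probability $\frac25\eta(1+r_j(q,a))P_a(q,q')$.
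- Each *test vertex* $t^j_{(q,a)}$, where $j\in J$, is non-deterministic, with edges to $w$ and to all $\langle q,a'\rangle$. The test vertices with superscript $j$ form *group $j$*.
- The vertex $w$ is stochastic. It moves to $w$ or $g$, with probability $\frac12$ each.
- The vertex $g$ is non-deterministic, with edges to all $[a,\tau]$, where $a\in\Sigma$ and $\tau\in X^J$.
- Each $[a,\tau]$ is stochastic. It moves to $t^j_\xi$ with probability $\frac\eta2(\upsilon_a(\xi)+\delta_{\tau_j}(\xi))$.

Every vertex can reach $w$, and $w$ can reach every vertex; in particular, it reaches $q$ through $\langle q,*\rangle$. Thus the MDP is strongly connected. It is aperiodic because of the loop at $w$.

Define $\chi=\delta_{(q_0,*)}+\frac12\upsilon_*+\frac12\upsilon$ and
$$\mathit{Obj}(g)=\tfrac15,\qquad \mathit{Obj}(t^j_\xi)=\tfrac\eta5\chi(\xi)\quad(0\le j\le s).$$
All other entries are zero. The objective sums to $2\eta/5$ on each of the groups $0,\dots,s$.

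**Proof of (a).** Take a lazy solution. For $0\le j\le s$, define functions on $X$ by
$$m_j(q',a)=\mathbb E\Big[\mathbf 1_{a_0=a}\sum_qx_0(q)(1+r_j(q,a))P_a(q,q')\Big],$$
$$\Delta_j=\chi-m_j-\tfrac12\mathbb E\upsilon_{a_0}-\tfrac14\upsilon .$$
Laziness gives the pointwise bounds $m_j\le\delta_{(q_0,*)}+2\varepsilon$ and $\mathbb E\upsilon_{a_0}\le\upsilon_*+\varepsilon$. With $R_0=0$, it follows that
$$\Delta_j\ge\frac1{4|X|}-\frac52\varepsilon=0,\qquad \sum_\xi\Delta_j(\xi)=\frac14-R_j\le\frac14 .$$
So there are distributions $\varphi_j\ge4\Delta_j$ on $X$. Put $\varphi_{s+1}=\upsilon$.

Sample a trajectory of the solution and give it to both agents.

- The worker starts in $\langle q,a_0\rangle$ with $q\sim x_0$, and chooses the letter $a_t$ for time $2t$. At that time it is in $\langle q,a_t\rangle$ with $q\sim x_t$.
- The guard starts in $w$ and returns to $w$ from every test vertex. When it enters a vertex $[a,\tau]$ at an even time $2t$, it chooses $a=a_t$ and all $\tau_j\sim\upsilon_{a_t}$. At odd times, it chooses $a$ uniformly and $\tau_j\sim\varphi_j$.

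The agents never meet. Indeed, the worker visits test vertices only at times $2t+1$, and only those with letter $a_t$. At these times the guard avoids that letter.

The guard's passage through $w$, $g$, the vertices $[a,\tau]$ and the test vertices is an irreducible aperiodic Markov chain. It does not depend on the sampled trajectory, and its invariant distribution is $(\frac25,\frac15,\frac15,\frac15)$. Hence the expected frequency of $g$ tends to $\frac15$, and that of $t^j_\xi$ tends to
$$\tfrac\eta5\big(m_j+\tfrac12\mathbb E\upsilon_{a_0}+\tfrac14\upsilon+\tfrac14\varphi_j\big)(\xi)\ \ge\ \mathit{Obj}(t^j_\xi).\tag{1}$$
The expected $T$-step frequency vectors lie in $K_T(\mathcal P)$ for the unique placement. By Proposition 1(b), any limit point is achievable by an HR profile.

Suppose the solution has period $T$. Start it at a position equal to $(\delta_{q_0},*)$. The agents then only need to remember the time modulo $2T$. The worker returns to its initial state every $2T$ steps, and the guard can always return to its initial state. Both finite chains are therefore irreducible on their reachable states. Since the agents never meet, the ergodic theorem shows that the frequencies above are attained almost surely.

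**Proof of (b).** Let a profile achieve $\mu\ge\mathit{Obj}$, and let $p^i_t\in\mathcal D(V)$ be the distribution of agent $i$ at time $t$. Call $(p,p')$ *consistent* if $p'$ arises from $p$ in one step under some randomized choice of successors. The consistent pairs form a compact set containing every $(p^i_t,p^i_{t+1})$.

Average the Dirac measures at the first $n$ shifts of the sequence $(p^1_t,p^2_t)_t$, take a weak limit point, and extend it to negative times. We obtain a stationary process, again written $(p^1_t,p^2_t)$, whose consecutive distributions are almost surely consistent. Independence of the agents and dominated convergence give
$$\mu(v)=\mathbb E\big[p^1_0(v)+p^2_0(v)-p^1_0(v)p^2_0(v)\big].\tag{2}$$
We call $p^i_t(v)$ a *mass*, and its expectation a *mean mass*.

*Step 1: there are no meetings in group 0.* Fix an agent. Let $\kappa$ be its mean mass at $g$, and $\sigma$ its total mean mass at the vertices $\langle q,a\rangle$. By stationarity, its mean mass is $2\kappa$ at $w$, $\kappa$ on the vertices $[a,\tau]$, $\frac35\sigma$ on $Q$, and $\kappa+\frac25\sigma$ on the test vertices. Summing gives
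$$5\kappa+2\sigma=1.\tag{3}$$
This also holds after conditioning on a shift-invariant event.

Each agent thus has mean mass $\eta(\kappa+\frac25\sigma)=\eta/5$ in group 0. The objective requires a total of $2\eta/5$ there. By (2), almost surely no vertex of group 0 ever carries positive mass of both agents at the same time.

*Step 2: there is exactly one guard.* Since $p^i_{t+1}(w)\ge p^i_t(w)/2$, the indicator of $p^i_t(w)>0$ is non-decreasing in $t$. It is stationary, so it is almost surely constant. Let $G_i$ be the invariant event that it equals 1.

On $G_i$, agent $i$ has positive mass at some $[a,\tau]$ at every time. One step later, it has positive mass at all vertices of group 0 with letter different from $a$. Since $|\Sigma|\ge3$, Step 1 gives $\mathbb P(G_1\cap G_2)=0$.

Outside $G_i$, agent $i$ has no mass at $g$. On $G_i$, its conditional mean mass at $g$ is at most $\frac15$ by (3). Therefore
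$$\tfrac15\le\mu(g)\le\tfrac15\big(\mathbb P(G_1)+\mathbb P(G_2)\big)\le\tfrac15 .$$
So exactly one $G_i$ holds almost surely. Call that agent the guard and the other the worker. This relabeling is shift-invariant and preserves stationarity. The guard has $\kappa=\frac15$ and $\sigma=0$. The worker has $\sigma=\frac12$ and no mass at $w$, $g$ or any $[a,\tau]$.

*Step 3: the worker follows a word.* Order $\Sigma$, and let $a_t$ be the least $a$ such that the guard has positive mass at some $[a,\tau]$ at time $t$. If the worker had positive mass at $\langle q,a'\rangle$ with $a'\ne a_t$ at that time, Step 1 would fail at time $t+1$.

Let $y_t(q)$ be the worker's mass at $\langle q,a_t\rangle$, and put $|y_t|=\sum_qy_t(q)$. The worker never moves to $w$, so
$$y_{t+2}=y_tP_{a_t}.$$
The weight $2|y_0|$ has mean 1 and is invariant under the double shift. After reweighting the probability measure by it, the process $(y_{2t}/|y_0|,a_{2t})$ is stationary and follows the automaton.

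Let $R_j$ be its mean rewards. For $1\le j\le s$, summing (2) over group $j$ gives
$$\tfrac{2\eta}5\le\tfrac\eta5+\tfrac{2\eta}5\,\mathbb E\sum_qy_0(q)(1+r_j(q,a_0))=\tfrac\eta5(2+R_j).$$
Hence $R_j\ge0$, and we have a solution.

*Step 4: finite memory.* Suppose the profile is finite-memory. Restart it from a tuple of states that is reached with positive probability and lies in bottom strongly connected components of the agents' chains. It still achieves $\mu$.

The distributions of a finite Markov chain are asymptotically periodic. Hence the limit process is a uniformly random shift of one periodic sequence. Every state of a bottom component has positive mean mass, so the worker's component contains no copy of $w$. The worker therefore visits the vertices $\langle q,a\rangle$ at exactly every second step. The reweighting in Step 3 keeps only the shifts of one parity, and the resulting solution is periodic.

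**More agents.** For $k>2$, add non-deterministic vertices $e,z_1,\dots,z_{k-2}$. Add edges from all test vertices to $e$, from $e$ to $w$, and in both directions between $e$ and each $z_l$. Give each $z_l$ a loop and objective 1, and give $e$ objective 0. In (a), the extra agents stay at the $z_l$.

In (b), identity (2) becomes $\mu(v)=\mathbb E[1-\prod_i(1-p^i_0(v))]$. The calculation in Step 1 shows that an agent's mean mass in group 0 is $\eta/5$ times its mean mass on the old vertices. The old vertices thus need total mean mass at least 2, and the $z_l$ need at least $k-2$. So both bounds are tight and $e$ has no mass.

Consequently, no mass enters or leaves any $z_l$. Since $\mu(z_l)=1$, almost surely some agent has mass 1 at $z_l$ at all times. The two remaining agents have all their mass on the old vertices, and Steps 1–4 apply to them. ∎

### A.2 A Proof of Theorem 1 (a)

The upper bound was proved in Section 4. For hardness, we use the *infinite Post correspondence problem*. Given non-erasing morphisms $h_1,h_2:I^*\to\{1,2\}^*$, it asks whether they agree on some infinite word. It is undecidable [Ruohonen, 1985], and indeed $\Pi^0_1$-complete [Finkel, 2015]. A fixed-length code reduces any target alphabet to $\{1,2\}$.

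#### Blocks and observables

Fix an instance, and let $K$ be the maximal length of the image of a letter. Let $\Gamma$ be the disjoint union of $I$ and $\{1,2\}^2$. A *block* is a word $B\in\Gamma^*$.

Let $z(B)$ be the subsequence of letters from $I$, and put $n(B)=|z(B)|$. For $l\in\{1,2\}$, let $s_l(B)$ be the word of second components of the letters $(l,\cdot)$ in $B$. Call $B$ *correct* if
$$h_1(z(B))\,s_1(B)=h_2(z(B))\,s_2(B).$$
A correct block with $z(B)=z$ exists iff one of $h_1(z),h_2(z)$ is a prefix of the other. By König's lemma, the instance is positive iff for every $n$ there is a correct block with $n(B)=n$. Such a block can be chosen of length at most $(K+1)n$.

A *record sequence* is a sequence $(B_i,b_i)_{i\in\mathbb Z}$ of blocks and bits. We identify it with the word $\cdots B_0b_0B_1b_1\cdots$, treating $0$ and $1$ as new letters called *ticks*.

A *register machine* assigns to each $a\in\Gamma\cup\{0,1\}$ a rational affine map $F_a:\mathbb R^m\to\mathbb R^m$. In each coordinate of $F_a$, the absolute values of the coefficients, including the constant term, must sum to at most 1. For ticks they must sum to at most $\frac12$.

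All these maps preserve $[-1,1]^m$ and are non-expanding, and ticks contract by a factor of $\frac12$. Each record sequence therefore has a unique bounded trajectory of register values, and this trajectory lies in the cube.

A register is *held* if the letters of $\Gamma$ leave it unchanged. An *observable* $f$ is a rational affine function of held registers. We write $f_i$ for its value just after the tick $b_i$. A *feature* of a block is a coordinate of the vector obtained from a fixed rational point of a cube by applying, letter by letter, rational affine maps with coefficient sums at most 1.

**Lemma 1.** *The following sequences are observables, effectively.*

*(a) The bit $b_i$, and every feature of $B_i$.*

*(b) Rational polynomials in observables, and the delay $f_{i-1}$ of an observable.*

*(c) The sum*
$$\sum_{d\ge1}f_{i-d}\;b_{i-d+1}^{\,e}\;P(d,N_{i,d})\,x^dy^{N_{i,d}},\qquad N_{i,d}=b_{i-d+1}+\dots+b_i,$$
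*where $f$ is an observable, $e\in\{0,1\}$, $P$ is a rational polynomial, and $x\in(0,\frac14]$ and $y\in(0,1]$ are rational. Here $0^0=1$.*

*Proof.* (a) A held register can be set to $b_i/2$ at each tick. For a feature, working registers maintain half of the defining vector. Each tick copies half of their values to held registers and resets them.

(b) Running machines in parallel gives linear combinations. For products, add a register for each product of two old registers. Expanding the product of two updates gives an affine update in the enlarged set of registers. Its coefficient sum is at most the product of the old sums. Products of held registers are held. For the delay, each tick stores a small multiple of the previous value of $f$ in a new held register.

(c) Let $g^{s,t}$ be the sum for $P(d,N)=d^sN^t$. It is bounded, and separating the term $d=1$ gives
$$g^{s,t}_i=xy^{b_i}\Big(b_i^{e+t}f_{i-1}+\sum_{s'\le s,\;t'\le t}\binom s{s'}\binom t{t'}b_i^{t-t'}g^{s',t'}_{i-1}\Big).$$
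Store $\zeta^{1+s+t}g^{s,t}$ in held registers. In each tick update, the register's own coefficient is at most $\frac14$, and all others are $O(\zeta)$. A small rational $\zeta>0$ meets the required bound. ∎

The core of the reduction is the following statement.

**Proposition 3.** *One can compute observables $f^1,f^2,f^3$ such that:*

*(a) If the instance is positive, some stationary record sequence satisfies $\mathbb Ef^j_0\ge0$ for all $j$, and $\mathbb E|B_0|+1\le L:=2K+3$.*

*(b) If some stationary record sequence satisfies $\mathbb Ef^j_0\ge0$ for all $j$, the instance is positive.*

We introduce three constraints and then show that they have this form. For a stationary record sequence, define $(H_i)_{i\in\mathbb Z}$ by $H_0=0$ and $H_i-H_{i-1}=b_i$.

#### The first constraint: an irrational rotation

Let $\alpha=(\sqrt5-1)/2$, so that $\alpha^2+\alpha=1$. Put
$$\mathcal C=\{(d,q)\in\mathbb Z^2:d\ge1,\ 0\le q\le d\},\qquad \ell(d,q)=d\alpha-q,$$
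$$M(d,q)=(d+q,d),\qquad u_n=M^n(1,0).$$
Then $M^2=M+\mathrm{Id}$, $\det M=-1$ and $\ell(Mu)=-\alpha\,\ell(u)$. The form $\ell$ does not vanish on $\mathcal C$.

We have $M\mathcal C=\{(d,q)\in\mathcal C:d\le2q\}$. Hence
$$\mathcal B:=\mathcal C\setminus M\mathcal C=\{iu_0+ju_2:i\ge1,\ j\ge0\},\qquad \ell\ge\alpha\ \text{ on }\mathcal B.\tag{4}$$
Let $\lambda=1/100$ and
$$W_0(d,q)=\lambda^{d+q},\qquad W_1(d,q)=\lambda^{2d+q},\qquad W_2(d,q)=\lambda^{3d+2q}.$$
Thus $W_{j+1}=W_j\circ M$, and $W_2\le W_1\le W_0$ on $\mathcal C$. The weight $c=W_0+W_1-W_2$ is positive on $\mathcal C$.

**Lemma 2.** *The vector $(v_1,v_2)=\sum_{u\in\mathcal C,\ \ell(u)>0}c(u)\,u$ is rational.*

*Proof.* Put
$$A_j=\sum_{u\in\mathcal C}W_j(u)\operatorname{sgn}(\ell(u))\,u,\qquad Z_j=\sum_{u\in\mathcal B}W_j(u)\,u.$$
By (4), $Z_j$ is a combination of geometric series and their derivatives at rational points, so it is rational. The same holds for $\sum_{u\in\mathcal C}c(u)u$, because $\mathcal C=\{iu_0+ju_1:i,j\ge0\}\setminus\{0\}$.

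Splitting $\mathcal C$ into $\mathcal B$ and $M\mathcal C$ gives $A_j=Z_j-MA_{j+1}$ for $j=0,1$. Therefore
$$A_0+A_1-A_2=Z_0+(\mathrm{Id}-M)Z_1+(M^2-M-\mathrm{Id})A_2 .$$
The last term vanishes, so the left-hand side is rational. The vector $(v_1,v_2)$ is the average of this vector and $\sum_{u\in\mathcal C}c(u)u$. ∎

The first constraint is
$$\mathbb E\sum_{(d,q)\in\mathcal C}c(d,q)\,(H_d-q)^+\ \le\ v_1\,\mathbb Eb_0-v_2.\tag{C1}$$

**Lemma 3.** *Constraint (C1) holds iff there is a random variable $\theta$, uniform on $(0,1)$, such that almost surely $H_i=\lfloor\theta+i\alpha\rfloor$ for all $i\in\mathbb Z$.*

*Proof.* Since $\mathbb EH_d=d\,\mathbb Eb_0$, the right-hand side equals $\sum_{\ell(d,q)>0}c(d,q)\,\mathbb E(H_d-q)$. The left-hand side minus the right-hand side is thus
$$\sum_{\ell(d,q)>0}c(d,q)\,\mathbb E(q-H_d)^+\ +\sum_{\ell(d,q)<0}c(d,q)\,\mathbb E(H_d-q)^+ .$$
Hence (C1) holds iff $\lfloor d\alpha\rfloor\le H_d\le\lceil d\alpha\rceil$ almost surely for all $d\ge1$. The sequences in the statement have this property.

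Conversely, this property and stationarity give $|H_j-H_i-(j-i)\alpha|<1$ for all $i,j$. Put $\theta=\sup_i(H_i-i\alpha)\in[0,1]$. Then $H_i\le\theta+i\alpha\le H_i+1$ for all $i$. Shifting the sequence replaces $\theta$ by $\theta+\alpha-b_1$. So the law of $\theta$ modulo 1 is invariant under an irrational rotation, and is therefore uniform. Almost surely no $\theta+i\alpha$ is an integer, and the claim follows. ∎

#### The second constraint: arbitrarily long blocks

Define the *level* of $\theta\in(0,1)$ by $\operatorname{lev}(\theta)=n$ for $\theta\in[\alpha^{n+1},\alpha^n)$. For a linear combination $U$ of the $W_j$ and $n\ge0$, define the random variable
$$S(U,n)=4^{-n}\sum_{d\ge1}\Bigg(\sum_{q=0}^{H_d}-\sum_{q=0}^{-H_{-d}-1}\Bigg)U(d,q)\Big(1-2\det\big((d,q),u_n\big)^2\Big).$$
Here the bracket denotes the difference of the two sums. The series is bounded uniformly in $n$, since $2^{-n}u_n$ is bounded.

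Put $c'=W_0+\frac14W_1-\frac1{16}W_2$, so that $W_0\le c'\le2W_0$ on $\mathcal C$. The second constraint is
$$\mathbb E\,S(c',n(B_0))\ \ge\ \mathbb E\big[(1-b_0)\,S(W_0+\tfrac14W_1,0)\big]+\mathbb E\big[b_0b_1\,S(W_0,1)\big].\tag{C2}$$

**Lemma 4.** *Assume (C1), and let $\theta$ be as in Lemma 3. Then (C2) holds iff $n(B_0)=\operatorname{lev}(\theta)$ almost surely.*

*Proof.* We have $H_d=\lfloor d\alpha+\theta\rfloor$ and $-H_{-d}=\lceil d\alpha-\theta\rceil\le H_d+1$. Both numbers lie in $[0,d]$. Hence
$$S(U,n)=4^{-n}\sum_{u\in\mathcal R(\theta)}U(u)\big(1-2\det(u,u_n)^2\big),\qquad \mathcal R(\theta)=\{u\in\mathcal C:|\ell(u)|\le\theta\}.$$
For $0<\theta<1$, the set $\mathcal R(\alpha\theta)$ avoids $\mathcal B$ by (4). Since $|\ell(Mu)|=\alpha|\ell(u)|$, it follows that
$$\mathcal R(\alpha\theta)=M\,\mathcal R(\theta).\tag{5}$$

*Step 1: the level is the unique maximizer of $S(c',\cdot)$.* Let $n=\operatorname{lev}(\theta)$. By (5), $\mathcal R(\theta)=M^n\mathcal R(\theta')$ for some $\theta'\in[\alpha,1)$. Thus $u_n\in\mathcal R(\theta)$, and every other element has the form $u=M^n(d,q)$ with $(d,q)\in\mathcal C$ and $j:=d-1+q\ge1$.

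At most $j+1$ elements have a given $j$. The vector $(d-1,q)$ is non-negative, and $M$ does not decrease the coordinate sum of a non-negative vector. Therefore
$$W_0(u)\le\lambda^jW_0(u_n),\qquad \det(u,u_n)^2=q^2\le j^2.$$
Since $\sum_{j\ge1}(j+1)j^2\lambda^j<0.03$, we obtain
$$4^nS(c',n)\ge W_0(u_n)\,(1-4\cdot0.03)>0 .$$
For $n'\ne n$, the number $|\det(u_n,u_{n'})|$ is a positive Fibonacci number. The term of $u_n$ is then at most $-c'(u_n)$, and every other term is at most $c'(u)$. So
$$4^{n'}S(c',n')\le W_0(u_n)\,(-1+2\cdot0.03)<0 .$$
Consequently $\mathbb ES(c',n(B_0))\le\mathbb ES(c',\operatorname{lev}(\theta))$, with equality iff $n(B_0)=\operatorname{lev}(\theta)$ almost surely.

*Step 2: this maximum equals the right-hand side of (C2).* Put
$$\Phi_n(U)=4^{-n}\int_{\alpha^{n+1}}^{\alpha^n}\sum_{u\in\mathcal R(\theta)}U(u)\big(1-2\det(u,u_n)^2\big)\,d\theta,\qquad \Phi(U)=\sum_{n\ge0}\Phi_n(U).$$
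The maximum is $\Phi(c')$. Substituting $\theta=\alpha\theta'$ and $u=Mu'$, and using (5), gives
$$\Phi_{n+1}(W_j)=\tfrac\alpha4\,\Phi_n(W_{j+1})\qquad(j=0,1).$$
Hence
$$\Phi(W_0)=\Phi_0(W_0)+\Phi_1(W_0)+\tfrac{\alpha^2}{16}\Phi(W_2),\qquad \Phi(W_1)=\Phi_0(W_1)+\tfrac\alpha4\Phi(W_2).$$
In $\Phi(c')$, the coefficient of $\Phi(W_2)$ is $(\alpha^2+\alpha-1)/16=0$. This leaves
$$\Phi(c')=\Phi_0(W_0+\tfrac14W_1)+\Phi_1(W_0).$$
Finally, $b_0=0$ iff $\theta\ge\alpha$, and $b_1=1$ iff $\theta\ge\alpha^2$. So $1-b_0$ and $b_0b_1$ are the indicators of levels 0 and 1, and the last expression is the right-hand side of (C2). ∎

#### The third constraint: correct blocks

For a word $s_1\cdots s_n$ over $\{1,2\}$, put $\operatorname{val}(s_1\cdots s_n)=\sum_js_j3^{j-n-1}$. This map is injective, and appending a letter $s$ changes the value by $x\mapsto(x+s)/3$. Let
$$\psi_l(B)=\operatorname{val}\big(h_l(z(B))\,s_l(B)\big)=3^{-|s_l(B)|}\operatorname{val}\big(h_l(z(B))\big)+\operatorname{val}\big(s_l(B)\big).$$
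The three quantities on the right are features. The constraint
$$\mathbb E\big(\psi_1(B_0)-\psi_2(B_0)\big)^2\le0\tag{C3}$$
holds iff $B_0$ is almost surely correct.

*Proof of Proposition 3.* We first write each constraint as $\mathbb Ef_0\ge0$ for an observable $f$. For (C3), this follows from Lemma 1(a,b).

For the other two, note that $4^{-n(B)}$ and the coordinates of $(M/2)^{n(B)}u_0$ are features, and that
$$4^{-n}\big(1-2\det(u,u_n)^2\big)=4^{-n}-2\det\big(u,(M/2)^nu_0\big)^2.$$
Moreover, for a rational polynomial $P$ and a rational $y\in(0,1)$, there are rational polynomials $P_1,P_2$ with
$$\sum_{q=0}^NP(d,N,q)\,y^q=P_1(d,N)+P_2(d,N)\,y^N\qquad\text{for all }N\ge-1.$$
Thus each series in (C1) and (C2) is a finite rational combination of terms
$$f_0\,b_1^e\sum_{d\ge1}P(d,N_d)\,x^dy^{N_d}.$$
Here $f$ is an observable, $e\in\{0,1\}$, $0<x\le\lambda$ and $0<y\le1$. Either $N_d=-H_{-d}$ for all $d$, or $N_d=H_d$ for all $d$.

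In the first case, $N_d=N_{0,d}$, so the sum is an observable at index 0 by Lemma 1(c). After a delay, the whole term is an observable at index 1, and its expectation does not depend on the index. In the second case, shift the $d$-th summand, together with the factor $f_0b_1^e$, by $-d$. This preserves its expectation and produces exactly the sum in Lemma 1(c). We have now defined $f^1,f^2,f^3$.

(a) For each $n$, choose a correct block $B^{(n)}$ with $n(B^{(n)})=n$ and length at most $(K+1)n$. Let $\theta$ be uniform on $(0,1)$ and $\theta_i=\theta+i\alpha\bmod1$. Put $B_i=B^{(\operatorname{lev}(\theta_i))}$, and put $b_i=1$ iff $\theta_i<\alpha$. This sequence is stationary and has $H_i=\lfloor\theta+i\alpha\rfloor$. It satisfies (C1) and (C2) by Lemmas 3 and 4, and (C3) by construction. The length bound follows from $\mathbb E\operatorname{lev}(\theta)=\sum_{n\ge1}\alpha^n<2$.

(b) By Lemmas 3 and 4, $n(B_0)$ takes every value $n\ge0$ with positive probability. By (C3), there is a correct block for every $n$. ∎

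#### From registers to automata

Run the machines for $f^1,f^2,f^3$ in parallel, with $m$ registers in total. Let $\Sigma=\Gamma\cup\{0,1,*\}$ and let $F_*$ be the identity. Put $Q=\{-1,1\}^m$ and choose any $q_0\in Q$.

Let $P_a(q,\cdot)$ be the product distribution on $Q$ with mean $F_a(q)$. Then $P_*$ is the identity. If $x\in\mathcal D(Q)$ has mean $\bar x$, then $xP_a$ has mean $F_a(\bar x)$. With $\varepsilon$ as in Section A.1, define
$$r_j(q,a)=\mathbf 1_{a\in\{0,1\}}\,f^j(F_a(q))\quad(j=1,2,3),\qquad r_4(q,a)=\mathbf 1_{a\in\{0,1\}}-\varepsilon/L.$$

We use two standard facts about induced transformations and towers [Petersen, 1983]. First, suppose that a stationary word has a tick at position 0 with probability $\rho>0$. Conditioned on this event, it almost surely has infinitely many ticks in both directions, and its record sequence is stationary. Second, every stationary record sequence with $\mathbb E|B_0|<\infty$ arises in this way, with $\rho=1/(\mathbb E|B_0|+1)$, from a stationary word that almost surely has infinitely many ticks in both directions.

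Suppose the automaton has a solution. The reward $r_4$ gives $\rho>0$. Condition on a tick at position 0 and delete the letters $*$. We obtain a stationary record sequence. The means $\bar x_t$ form a bounded register trajectory, which must be the unique one. Thus $\rho\,\mathbb Ef^j_0=R_j\ge0$ for $j=1,2,3$, and the instance is positive by Proposition 3(b).

Conversely, suppose the instance is positive. Proposition 3(a) yields a stationary word $(a_t)$ with $\rho\ge1/L$. All entries of $P_0$ and $P_1$ are at least $4^{-m}$, so these matrices contract the total variation distance. Hence
$$x_t=\lim_{n\to\infty}\delta_{q_0}P_{a_{t-n}}\cdots P_{a_{t-1}}$$
exists. The process $(x_t,a_t)$ is stationary and follows the automaton.

Use this process with probability $\varepsilon$, and the constant process $(\delta_{q_0},*)$ otherwise. The mixture has $R_j=\varepsilon\rho\,\mathbb Ef^j_0\ge0$ for $j\le3$, and $R_4=\varepsilon\rho-\varepsilon/L\ge0$. It is a lazy solution.

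By Proposition 2, the instance is positive iff the resulting objective is satisfiable by an HR profile. ∎

### A.3 A Proof of Theorem 1 (b)

For fixed $k$ and given $m$, the existence of a satisfying FR$_m$ profile is decidable [Jonáš et al., 2025, Theorem 4]. Enumerating $m$ gives membership in $\Sigma^0_1$.

It is $\Sigma^0_1$-complete to decide whether a rational probabilistic finite automaton accepts some word with probability at least $\frac12$; see the reductions from the halting problem in [Rote, 2024]. Take such an automaton, with states $S$, alphabet $\Gamma$, initial distribution $\iota$ and accepting set $F$.

Put $Q=S\cup\{q_0,q_1\}$. The letters and their *legal* uses are as follows.

| Letter | Legal in | Effect |
|---|---|---|
| $*$ | $q_0$ | stay |
| $\mathsf{in}$ | $q_0$ | move to $q_1$ |
| $\mathsf{wait}$ | $q_1$ | stay |
| $\mathsf{go}$ | $q_1$ | move according to $\iota$ |
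| $a\in\Gamma$ | $S$ | as in the given automaton |
| $\mathsf{end}$ | $S$ | move to $q_0$ |

An illegal letter leaves the state unchanged. The rewards are
$$r_1=-\mathbf 1_{\text{illegal}},\qquad r_2=\mathbf 1_{q=q_0}-\tfrac12,\qquad r_3=\mathbf 1_{q=q_1}-\tfrac\varepsilon2,\qquad r_4=\mathbf 1_{a=\mathsf{end}}\big(\mathbf 1_{q\in F}-\tfrac12\big).$$

Mixing the constant processes $(\delta_{q_0},*)$ and $(\delta_{q_1},\mathsf{wait})$ with weights $1-\varepsilon$ and $\varepsilon$ gives a lazy solution. So a satisfying HR profile always exists.

Suppose a word $z$ is accepted with probability at least $\frac12$. Put $l=|z|+1$ and $n=(1/\varepsilon-1)(2l+2)$. Starting from $q_0$, repeat the word
$$*^n\ \mathsf{in}\ \mathsf{wait}^l\ \mathsf{go}\ z\ \mathsf{end}.$$
The letter $*$ has frequency $1-\varepsilon$, and the state $q_1$ has frequency $\varepsilon/2$. This gives a lazy periodic solution.

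Conversely, take a periodic solution. By $r_1$, only legal pairs occur, so each $x_t$ is supported on one of $\{q_0\}$, $\{q_1\}$ and $S$. By $r_2$ and $r_3$, both $q_0$ and $q_1$ occur. Periodicity then forces the letter $\mathsf{end}$ to occur, and each occurrence closes a factor $\mathsf{go}\,z\,\mathsf{end}$ with $z\in\Gamma^*$. By $r_4$, one of these words is accepted with probability at least $\frac12$.

Proposition 2 completes the reduction. ∎

## B Proofs for Section 4

### B.1 A Proof of Proposition 1

Over a finite horizon, a randomized profile is a mixture of deterministic ones. Hence $K_T(\mathcal P)$ contains $\mathbb E[\#^T]/T$ for every mixture of profiles respecting $\mathcal P$. We also have $K_{nT}(\mathcal P)\subseteq K_T(\mathcal P)$. To see this, cut the time into $n$ intervals of length $T$ and condition on the joint history at the start of each. At these times agent $i$ is again in $C_i$.

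**Part (a).** Let a profile achieve $\mu$. There are MECs $D_1,\dots,D_k$ and a time $t_0$ such that, with positive probability, each agent $i$ stays in $D_i$ from $t_0$ on.

Fix $\delta\in(0,1)$. By Lévy's zero-one law, this event has conditional probability at least $1-\delta$ after some joint history of positive probability that extends beyond $t_0$. The residual profile still achieves $\mu$. Let $\mathcal P$ be the placement given by the agents' current vertices.

Modify each residual strategy so that it takes an edge inside $D_i$ whenever it would leave $D_i$, and stays inside afterwards. The modified profile respects $\mathcal P$, and its runs agree with the unmodified ones with probability at least $1-\delta$. Its vector $\mathbb E[\#^{nT}]/(nT)$ lies in $K_T(\mathcal P)$ and is within $\delta+o(1)$ of $\mu$ as $n\to\infty$.

So $\mu$ is within $\delta$ of every $K_T(\mathcal P)$. There are finitely many placements, so one of them works for arbitrarily small $\delta$. The polytopes are closed, and (a) follows.

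**Joining a simulated run.** For the other parts we use a standard coupling. Compute a horizon $n_0$ and a rational $\beta>0$ with the following property. In every MEC, the walk that chooses uniformly among the internal edges at non-deterministic vertices moves between any two vertices of the same cyclic class in exactly $n_0$ steps with probability at least $\beta$. Put $\Lambda=kn_0/\beta$.

Suppose agent $i$ is somewhere in $C_i$ and is given a deterministic strategy that starts in $C_i$ and stays in $D_i$. The agent privately simulates a run of this strategy. Meanwhile, it performs the uniform walk until its real and simulated positions coincide. From then on it follows the strategy, feeding its real random outcomes into the simulation.

The simulated run has the law prescribed by the strategy. The expected time until the positions coincide is at most $n_0/\beta$. By Kuhn's theorem, this privately randomized behavior is an HR strategy.

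A *stage* for $\nu\in K_T(\mathcal P)$ lasts $T$ steps. We write $\nu$ as a convex combination of vectors of deterministic profiles and draw one of these profiles with a fresh common coin. Each agent then joins its own simulated run. Conditioned on the past, the expected vector of visit counts in the stage is within $\Lambda$ of $T\nu$. The next stage again begins with agent $i$ in $C_i$.

**Part (b).** By repeating each term finitely often, we may assume $T_n\le n^{1/4}$ for all large $n$. Play the stages for $\mu_1,\mu_2,\dots$ in order.

The deviations of the stage counts from their conditional expectations are martingale differences bounded by $T_n$. Since $\sum_nT_n^2/n^2<\infty$, the sum of the first $n$ deviations is almost surely $o(n)$. The total bias is at most $n\Lambda$, which is $o(T_1+\dots+T_n)$ because $T_n\to\infty$. A single stage is negligible compared with the elapsed time. Hence the frequencies converge to $\mu$ almost surely.

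By Fubini's theorem, this remains true for some fixed outcome of all the common coins. Fixing that outcome gives a profile of independent HR strategies achieving $\mu$.

**Part (c).** Let $\nu\in K_T(\mathcal P)$. Playing $n$ stages for $\nu$ gives a point of $K_{nT}(\mathcal P)$ within $\Lambda/T$ of $\nu$. Any limit point as $n\to\infty$ is achievable by (b). ∎
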